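# Alternating Schemes for Distributionally Robust Randomized Spectral Risk Optimization: A Counterexample and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tong and Xu minimize the worst-case average of a randomized spectral risk measure over a Kantorovich ball by alternating between the inner maximization and the outer minimization. We show that their algorithm can cycle between non-optimal decisions, contrary to its convergence statement. We then determine the best accuracy of schemes that access the decision problem through $T$ outer minimizations and return a convex combination of the solutions. For convex losses in $[-1,1]$, a state in $[0,1]$, risk spectra that are 1-Lipschitz in both arguments, and a radius $r\ge 2^{-T}$, the optimal worst-case error is, up to absolute constants,
$$T^{-3/2}\min\{r,1/T\}\sqrt{\ln\big(2+1/(rT)\big)}.$$
Thus, for a fixed radius, $\Theta(\varepsilon^{-2/5})$ outer minimizations are necessary and sufficient for accuracy $\varepsilon$. For randomized CVaR with levels in $[0,1/2]$ and $1/(16T)\le r\le 1/4$, the optimal worst-case error has order $T^{-2}$. One cutting-plane method, based on the Wills functional, attains both rates. Only outer minimizations are counted.

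**Key words.** Randomized spectral risk measure, Kantorovich ball, alternating algorithm, oracle complexity, Wills functional

## 1 Introduction

A spectral risk measure (SRM) weights the quantiles $F_X^\leftarrow$ of a loss $X$ by a risk spectrum, that is, a non-negative, non-decreasing function on $[0,1]$ with integral one [1]. By Kusuoka's theorem [10], law invariant coherent risk measures on an atomless space are suprema of SRMs. Wang and Xu [20] use such suprema to model incomplete knowledge of a decision maker's preference.

Li, Tong and Xu [12] let the spectrum $\sigma(\cdot,s)$ depend on a random state $s\in S$ with distribution $Q$; see [21] for a multistage version. Their average randomized SRM is
$$\rho_Q(X)=\int_0^1F_X^\leftarrow(t)\sigma_Q(t)\,dt,\qquad \sigma_Q:=\int_S\sigma(\cdot,s)\,Q(ds).$$
When $Q$ is ambiguous, they choose a decision by solving
$$\vartheta^*:=\min_{z\in Z}R(z),\qquad R(z):=\max_{Q\in\mathfrak Q}\rho_Q(f(z,\xi)),\tag{1.1}$$
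where $\mathfrak Q$ is a ball in the Kantorovich (1-Wasserstein) metric:
$$\mathfrak Q=\{Q\in\mathscr P(S):\mathsf{dl}_K(Q,Q_0)\le r\},\qquad r>0.\tag{1.2}$$

Algorithm 1 of [12] maximizes over $Q$ for the current $z$, minimizes over $z$ for the new $Q$, and repeats. Its attraction is that it needs only a solver for ordinary SRM minimization. Proposition 5.1 of [12] asserts that its cluster points are optimal. The following example disproves this.

**Example 1.1.** Let the state be the level of the conditional value-at-risk (CVaR), with $S=\{0,\frac13,\frac23\}$, $Q_0=\delta_0$ and $r\le\frac13$. Two assets have losses $\frac13(-3,1,2)$ and $\frac13(-2,-1,3)$ in three equally likely scenarios, and $z=(z_1,z_2)$ ranges over the unit simplex. The vertices of the ball are $Q_0$, $Q^a=(1-3r,3r,0)$ and $Q^b=(1-\frac32r,0,\frac32r)$. They give the portfolio the respective risks
$$0,\qquad r(\tfrac32z_1+z_2),\qquad r(z_1+\tfrac32z_2).$$
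From any start with $z_1\ne z_2$, all updates of $Q$ and $z$ are unique, and the algorithm enters the cycle
$$(1,0)\to Q^a\to(0,1)\to Q^b\to(1,0).$$
Both decisions have $R=\frac32r$, whereas $\vartheta^*=R(\frac12,\frac12)=\frac54r$. The proof in [12] needs $z^\ell$ and $z^{\ell+1}$ to have the same limit along a subsequence, which fails here.

In this paper, we ask how accurate any scheme can be after $T$ outer minimizations. For losses in $[-1,1]$, we obtain the following worst-case errors, with matching upper and lower bounds.

| Random risk spectrum | Range | Order of the optimal error |
|---|---|---|
| 1-Lipschitz in $t$ and in $s\in[0,1]$ (Theorem 4.1) | $r\ge 1/T$ | $T^{-5/2}$ |
| The same | $2^{-T}\le r\le 1/T$ | $rT^{-3/2}\sqrt{\ln(2+1/(rT))}$ |
| CVaR with level in $[0,\frac12]$ (Theorem 4.2) | $\frac1{16T}\le r\le\frac14$ | $T^{-2}$ |
| 1-Lipschitz in $t$, with $V$ states and any closed convex $\mathfrak Q$ (Theorem 5.1) | $256T\le V\le2^T$ | $T^{-5/2}\sqrt{\ln(V/T)}$ |

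Lipschitz continuity in $t$ and in $s$ is the regularity used in the error analysis of [12, Section 7], which excludes randomized CVaR.

Several general methods apply to (1.1). The online learning approach of Ben-Tal et al. [3] gives error $O(T^{-1/2})$, and Chen et al. [5] develop a best-response framework for optimal transport ambiguity. For Lipschitz spectra, one can replace each spectrum by its averages over $M$ equal cells, at a cost of $O(M^{-2})$, and then use the centre of gravity method [17]. This gives $O((\ln T/T)^2)$. Recent work bounds oracle complexity through sequential fat-shattering dimensions [4, 15] or through the dimension of the observed gradients [6]. Those bounds carry logarithmic factors, and we know of no evaluation of them for (1.1).

Intrinsic volumes and volumes of enlarged sets have been used as potentials for cutting planes by Paes Leme and Schneider [18] and Gollapudi et al. [7]. We follow this idea with the Wills functional, which decreases by a dimension-free factor at a suitable centre. Our lower bounds use the sparsity principle of Klein and Young [9] for Dantzig–Wolfe methods. The work lies in realizing it with monotone spectra and a prescribed transport budget.

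Throughout, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{L^2}$ is the norm of $L^2[0,1]$, and $\delta_s$ is a Dirac measure. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Alternating schemes and their error

The following assumption is in force throughout.

**Assumption 2.1.**

(a) $S$ is a compact metric space, $s\mapsto\sigma(\cdot,s)$ is continuous into $L^2[0,1]$, and $\mathfrak Q\subset\mathscr P(S)$ is non-empty, convex and weakly compact.

(b) $Z$ is a non-empty compact convex subset of a Euclidean space, $f$ is continuous and convex in $z$, and $|f|\le1$.

**Definition 2.1.** A *$T$-call scheme* knows $\sigma$ and $\mathfrak Q$. In round $\ell$ it chooses $Q^\ell\in\mathscr P(S)$, using the earlier answers. A solver then returns
$$z^\ell\in\arg\min_{z\in Z}\rho_{Q^\ell}(f(z,\xi))\quad\text{and the random loss}\quad X^\ell=f(z^\ell,\xi).$$
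After at most $T$ rounds, the scheme outputs a convex combination $\hat z$ of the $z^\ell$. The optimal error is
$$E_T(\sigma,\mathfrak Q):=\inf_{\text{schemes}}\ \sup_{Z,\,f,\,\xi,\ \text{solver}}\big(R(\hat z)-\vartheta^*\big).$$

All other computation, including inner maximization, is free. The definition covers the algorithm of [12], its averaged variants, dual subgradient methods and column generation.

For the upper bound we need less than Lipschitz continuity.

**Assumption 2.2.** $S\subset[0,1]$, $\mathfrak Q$ is the ball (1.2), and there are $L>0$ and $H\in[\frac12,1]$ such that
$$\|\sigma(\cdot,s)-\sigma(\cdot,s')\|_{L^2}\le L|s-s'|^H\qquad\text{for all }s,s'\in S.$$

**Example 2.1.** (i) Let $\mathcal L$ be the class of random risk spectra on $S=[0,1]$ with
$$|\sigma(t,s)-\sigma(t',s')|\le|t-t'|+|s-s'|.$$
Here we may take $L=H=1$.

(ii) Randomized CVaR has $\sigma(t,\alpha)=(1-\alpha)^{-1}\mathbb 1_{[\alpha,1]}(t)$. For $0\le\alpha<\alpha'\le\frac12$,
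$$\|\sigma(\cdot,\alpha)-\sigma(\cdot,\alpha')\|_{L^2}^2=\frac1{1-\alpha'}-\frac1{1-\alpha}\le4(\alpha'-\alpha).$$
Here we may take $L=2$ and $H=\frac12$.

## 3 Computation of a robust decision

We use three classical inequalities.

- **Grünbaum's inequality** [14]. Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.
- **Ball's functional Santaló inequality** (see [2]). If $\psi$ is even and convex on $\mathbb R^D$, with conjugate $\psi^*$ and $0<\int e^{-\psi}<\infty$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^D$.
- **Šidák's inequality** [19]. Countably many centred, jointly Gaussian variables satisfy $\mathbb P(|Y_i|\le u_i\ \forall i)\ge\prod_i\mathbb P(|Y_i|\le u_i)$.

A standard normal variable exceeds $\tau\ge0$ in absolute value with probability at most $e^{-\tau^2/2}$. So if $Y_i$ has standard deviation at most $d_i$, and $p_i>0$, Šidák's inequality gives
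$$\mathbb P\Big(|Y_i|\le d_i\sqrt{2\ln(1+1/p_i)}\ \ \forall i\Big)\ge\prod_i(1+p_i)^{-1}.\tag{3.1}$$

### 3.1 The Wills functional and its centre

For a non-empty compact convex set $K\subset\mathbb R^D$, let
$$W(K):=(2\pi)^{-D/2}\int_{\mathbb R^D}e^{-d(w,K)^2/2}\,dw,$$
where $d(w,K)$ is the Euclidean distance. Up to a rescaling of $K$, this is Hadwiger's formula [8] for the Wills functional, the sum of the intrinsic volumes. It is translation invariant, monotone under inclusion and at least one. Put
$$\operatorname{osc}_K(x):=\max_{y,y'\in K}\langle x,y-y'\rangle.$$

We claim no novelty for the next lemma. See Mourtada [16] for the relation between $W$ and Gaussian small ball probabilities.

**Lemma 3.1.** (i) If $A$ is diagonal with entries at least one, then $W(AK)\le\det(A)\,W(K)$.

(ii) If $g$ is standard Gaussian in $\mathbb R^D$ and $u>0$, then
$$\ln W(K)\le u-\ln\mathbb P(\operatorname{osc}_K(g)\le u).$$

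**Proof.** Part (i). Use $d(Aw,AK)\ge d(w,K)$ and change variables.

Part (ii). The even convex function $\frac12d(\cdot,K-K)^2$ has conjugate $\operatorname{osc}_K+\frac12\|\cdot\|^2$. The Santaló inequality therefore reads
$$W(K-K)\,\mathbb E\,e^{-\operatorname{osc}_K(g)}\le1.$$
The set $K-K$ contains a translate of $K$, and the expectation is at least $e^{-u}\,\mathbb P(\operatorname{osc}_K(g)\le u)$. ∎

Let $\operatorname{cen}(K)$ be the mean of the probability density proportional to $e^{-d(w,K)^2/2}$.

**Proposition 3.1.** We have $\operatorname{cen}(K)\in K$. Moreover, let $\|v\|\le1$, and let $K'\subset K$ be a non-empty compact convex set with $\langle y-\operatorname{cen}(K),v\rangle\ge4$ for all $y\in K'$. Then $W(K')\le\frac45W(K)$.

**Proof.** Let $w$ have the above density, which is log-concave, and let $\Pi$ be the projection onto $K$. For every $x\in\mathbb R^D$,
$$\tfrac12d(w-x,K)^2\le\tfrac12\|w-x-\Pi w\|^2=\tfrac12d(w,K)^2-\langle x,w-\Pi w\rangle+\tfrac12\|x\|^2.$$
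Negating, exponentiating and integrating over $w$, we obtain
$$\mathbb E\,e^{\langle x,w-\Pi w\rangle}\le e^{\|x\|^2/2}.\tag{3.2}$$
By Jensen's inequality, $\langle x,\mathbb E(w-\Pi w)\rangle\le\|x\|^2/2$ for all $x$. Hence $\operatorname{cen}(K)=\mathbb E\,\Pi w\in K$.

By (3.2) with $x=-2v$ and Markov's inequality, $\mathbb P(\langle\Pi w-w,v\rangle>2)\le e^{-2}$. By Grünbaum's inequality, $\mathbb P(\langle w-\operatorname{cen}(K),v\rangle\le0)\ge e^{-1}$. So the event
$$\langle\Pi w-\operatorname{cen}(K),v\rangle\le2$$
has probability at least $e^{-1}-e^{-2}$. On this event every $y\in K'$ satisfies $\|y-\Pi w\|\ge2$, and the projection inequality gives
$$\|w-y\|^2\ge\|w-\Pi w\|^2+\|\Pi w-y\|^2\ge d(w,K)^2+4.$$
Off the event we still have $d(w,K')\ge d(w,K)$. Consequently,
$$\frac{W(K')}{W(K)}\le1-(e^{-1}-e^{-2})(1-e^{-2})<\frac45.\qquad∎$$

### 3.2 The algorithm

For $k\ge1$, let $\hat\sigma_k(Q)$ and $x_k(X)$ be the coefficients of $\sigma_Q$ and $F_X^\leftarrow$ with respect to $\sqrt2\cos(\pi kt)$. If $|X|\le1$, then $F_X^\leftarrow$ has total variation at most two. Integration by parts gives
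$$|x_k(X)|\le\frac{2\sqrt2}{\pi k}\le\frac1k.\tag{3.3}$$
Since all spectra have integral one, Parseval's identity gives
$$\rho_Q(X)-\rho_{Q'}(X)=\sum_{k\ge1}\big(\hat\sigma_k(Q)-\hat\sigma_k(Q')\big)x_k(X).\tag{3.4}$$

Fix $\varepsilon>0$ and an integer $n\ge1$. Choose an integer $D\ge n$ such that $\|\sigma_Q-\sigma_{Q'}\|_{L^2}\le\varepsilon\sqrt D/2$ for all $Q,Q'\in\mathfrak Q$. By (3.3) and the Cauchy–Schwarz inequality, the terms with $k>D$ in (3.4) contribute at most $\varepsilon/2$ in absolute value. Define
$$\hat\sigma(Q):=(\hat\sigma_k(Q))_{k\in[D]},\qquad \Sigma:=\hat\sigma(\mathfrak Q),\qquad \kappa:=\frac{12}{\varepsilon\sqrt n},$$
$$\omega_k:=\max\{1,n/k\},\qquad\Omega:=\operatorname{diag}(\omega_1,\dots,\omega_D),\qquad y(Q):=\kappa\,\Omega\,\hat\sigma(Q).$$
Note that $\det\Omega=n^n/n!\le e^n$.

**Algorithm A.** Set $\mathfrak Q^0=\mathfrak Q$. For $\ell=1,2,\dots$:

1. Choose $Q^\ell\in\mathfrak Q^{\ell-1}$ with $y(Q^\ell)=\operatorname{cen}(y(\mathfrak Q^{\ell-1}))$.
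2. Call the solver at $Q^\ell$ to obtain $z^\ell$ and $X^\ell$.
3. Set $\mathfrak Q^\ell=\{Q\in\mathfrak Q^{\ell-1}:\rho_Q(X^\ell)\ge\rho_{Q^\ell}(X^\ell)+\varepsilon\}$.
4. If $\mathfrak Q^\ell=\emptyset$, return $\hat z=\sum_{j\le\ell}\lambda_jz^j$, where the convex weights $\lambda$ minimize $\max_{Q\in\mathfrak Q}\sum_j\lambda_j\rho_Q(X^j)$.

The maps $y$ and $Q\mapsto\rho_Q(X)$ are affine and weakly continuous. Thus $y(\mathfrak Q^{\ell-1})$ is compact and convex, and Step 1 is possible by Proposition 3.1.

**Proposition 3.2.** Algorithm A stops after at most $1+5n+5\ln W(\kappa\Sigma)$ calls, and $R(\hat z)\le\vartheta^*+\varepsilon$.

**Proof.** In round $\ell$, put $v_k=\sqrt{n/2}\,x_k(X^\ell)/\omega_k$ for $k\in[D]$. By (3.3),
$$\|v\|^2\le\frac n2\Big(\frac n{n^2}+\sum_{k>n}\frac1{k^2}\Big)\le1.$$
For $Q\in\mathfrak Q^\ell$, (3.4) and the choice of $D$ give
$$\langle y(Q)-y(Q^\ell),v\rangle\ge\kappa\sqrt{\frac n2}\cdot\frac\varepsilon2=3\sqrt2>4.$$
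As long as $\mathfrak Q^\ell\neq\emptyset$, Proposition 3.1 and Lemma 3.1(i) therefore yield
$$1\le W(y(\mathfrak Q^\ell))\le(4/5)^\ell e^nW(\kappa\Sigma).$$
Since $\ln(5/4)>1/5$, the bound on the number of calls follows.

Because $Q^j\in\mathfrak Q$, we have $\rho_{Q^j}(X^j)\le\vartheta^*$. At termination, every $Q\in\mathfrak Q$ has been removed by some cut, so
$$\max_{Q\in\mathfrak Q}\min_j\rho_Q(X^j)\le\vartheta^*+\varepsilon.$$
By the minimax theorem, the left side equals $\max_{Q\in\mathfrak Q}\sum_j\lambda_j\rho_Q(X^j)$ for the weights of Step 4. This is at least $R(\hat z)$, since $f$ is convex in $z$ and $\rho_Q$ is monotone and convex. ∎

### 3.3 Error bound for the Kantorovich ball

We estimate $W(\kappa\Sigma)$ by the usual chaining method for small ball probabilities [13], adapted to the transport constraint.

**Proposition 3.3.** Under Assumption 2.2, for all $n,D\ge1$ and a standard Gaussian $g\in\mathbb R^D$, we have $\mathbb P(\operatorname{osc}_\Sigma(g)\le u_n)\ge e^{-Cn}$, where
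$$u_n:=CL\min\{r,1/n\}^H\sqrt{\ln(2+1/(rn))}.$$

**Proof.** The centred Gaussian process $G(s)=\langle g,\hat\sigma(\delta_s)\rangle$ is continuous, and $\langle g,\hat\sigma(Q)\rangle=\int G\,dQ$. By Bessel's inequality, $G(s)-G(s')$ has standard deviation at most $L|s-s'|^H$.

**Step 1. The event.** For $j\ge0$, partition $[0,1]$ into $2^j$ dyadic intervals. Select a point of $S$ in each interval that meets $S$, and let $\pi_js$ be the selected point in the interval containing $s$. The *links of level $j$* are the pairs $(\pi_js,\pi_{j+1}s)$ and the pairs of neighbouring points of $\pi_j(S)$. There are at most $3\cdot2^j$ of them. Put
$$p_j=(n/2^j)^3,\qquad\tau_j=\sqrt{2\ln(1+1/p_j)}.$$
Consider the event
$$|G(s)-G(s')|\le L\tau_j|s-s'|^H\quad\text{for every }j\text{ and every link }(s,s')\text{ of level }j.\tag{3.5}$$
By (3.1), its probability is at least $\exp(-3\sum_j2^j\ln(1+p_j))$. This is at least $e^{-Cn}$: use $\ln(1+p_j)\le Cp_j^{1/6}$ when $2^j\le n$, and $\ln(1+p_j)\le p_j$ otherwise. We work on this event, where
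$$|G(s)-G(\pi_Js)|\le L\sum_{j\ge J}\tau_j2^{-jH}\qquad\text{for all }s\in S,\ J\ge0.\tag{3.6}$$

**Step 2. The case $r\ge1/n$.** We have $\tau_j\le\sqrt2\,(2^j/n)^{3/2}$ when $2^j\le n$, and $\tau_j\le C(2^j/n)^{1/4}$ otherwise. Since $\frac12\le H\le1$, the right side of (3.6) with $J=0$ is at most $CLn^{-H}$. The map $\pi_0$ is constant, so $\operatorname{osc}_\Sigma(g)\le CLn^{-H}$.

**Step 3. The case $r<1/n$.** Choose $J$ with $r/2<2^{-J}\le r$. Then $\tau_J^2\ge2\ln2$ and $\tau_{J+i}^2\le\tau_J^2+6i\ln2$. The right side of (3.6) is therefore at most $CL\tau_Jr^H$.

Join $\pi_Js$ to $\pi_Js'$ through neighbouring points of $\pi_J(S)$. This takes at most $2|s-s'|/r+1$ links, of total length at most $|s-s'|+2r$. Since $x^H\le r^H(1+x/r)$ for $x\geq0$, (3.5) and (3.6) give
$$|G(s)-G(s')|\le CL\tau_Jr^H\big(1+|s-s'|/r\big)\qquad\text{for all }s,s'\in S.$$
Any $Q,Q'\in\mathfrak Q$ have a coupling of cost at most $2r$. Integrating against it gives $\operatorname{osc}_\Sigma(g)\le CL\tau_Jr^H$. Finally, $\tau_J^2\le C\ln(2+1/(rn))$. ∎

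**Theorem 3.1.** Under Assumptions 2.1 and 2.2, for every $T\ge1$ and $r>0$,
$$E_T(\sigma,\mathfrak Q)\le CL\,T^{-3/2}\min\{r,1/T\}^H\sqrt{\ln(2+1/(rT))}.$$

**Proof.** Run Algorithm A with $\varepsilon=12u_nn^{-3/2}$, so that $\kappa=n/u_n$. Lemma 3.1(ii) with $u=n$ and Proposition 3.3 give $\ln W(\kappa\Sigma)\le Cn$. By Proposition 3.2, the algorithm makes at most $C_1n$ calls, for an absolute constant $C_1$. If $T\ge C_1$, take $n=\lfloor T/C_1\rfloor\asymp T$.

If $T<C_1$, one call at $Q_0$ suffices. Indeed, by the Cauchy–Schwarz inequality, and then Jensen's inequality for an optimal coupling,
$$R(z^1)-\vartheta^*\le\max_{Q\in\mathfrak Q}\|\sigma_Q-\sigma_{Q_0}\|_{L^2}\le L\min\{r,1\}^H.\qquad∎$$

## 4 Construction of hard instances

All our instances are portfolio problems. The set $Z$ is the unit simplex in $\mathbb R^n$, and $f(z,\xi)=\sum_iz_iX_i$. Each $X_i$ is a non-decreasing function of one variable $\xi$, uniform on $[0,1]$. The quantile functions then add, so $\rho_Q(f(z,\xi))$ is linear in $z$.

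Let the solver return the optimal vertex of least index. Whatever the scheme asks, its output has at most $T$ non-zero entries. With $\bar z=(1/n,\dots,1/n)$, we obtain
$$E_T(\sigma,\mathfrak Q)\ge\min\{R(z):z\in Z,\ |\operatorname{supp}z|\le T\}-R(\bar z).\tag{4.1}$$

### 4.1 Lipschitz random risk spectra

We need a standard fact of Kashin type, proved in Appendix A.

**Lemma 4.1.** For each integer $b\ge1$ there are $\eta_1,\dots,\eta_{64b}\in\{\pm1\}^b$ such that
$$\frac1{64b}\sum_k|\langle\eta_k,x\rangle|\ge\frac14\|x\|\qquad\text{for all }x\in\mathbb R^b.$$

Given integers $1\le m\le T$, put
$$b=\lceil2T/m\rceil\le2T,\qquad n=mb\in[2T,3T],\qquad N=64b\,2^m.\tag{4.2}$$
List the vectors $(\theta_1\eta_k,\dots,\theta_m\eta_k)\in\{\pm1\}^n$, indexed by $k\in[64b]$ and $\theta\in\{\pm1\}^m$, as $A_0,\dots,A_{N-1}$. Centre them by setting
$$B_j=\tfrac12\big(A_j-\langle A_j,\bar z\rangle(1,\dots,1)\big)\in[-1,1]^n.$$
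Then $\langle B_j,z\rangle=\frac12\langle A_j,z-\bar z\rangle$ for $z\in Z$. In particular, $\langle B_j,\bar z\rangle=0$.

**Lemma 4.2.** If $z\in Z$ has at most $T$ non-zero entries, then there is a set $I$ of $64b$ indices with
$$\frac1{|I|}\sum_{j\in I}\langle B_j,z\rangle\ge\frac1{8\sqrt b}.$$

**Proof.** The entries of $z-\bar z$ sum to zero, and at least $n/2$ of them equal $-1/n$. Hence $\|z-\bar z\|_1\ge1$. Split $z-\bar z$ into blocks $d_1,\dots,d_m\in\mathbb R^b$. For each $k$, choose $\theta$ with $\theta_l\langle\eta_k,d_l\rangle\ge0$ for all $l$, and put the index of $(k,\theta)$ into $I$. By Lemma 4.1, the average is at least
$$\frac18\sum_l\|d_l\|\ge\frac{\|z-\bar z\|_1}{8\sqrt b}.\qquad∎$$

Next we turn vectors into spectra. For $i\in[n]$, let $t_i=(i-\frac12)/n$ and
$$\varphi_i(t)=\operatorname{sign}(t-t_i)\min\Big\{|t-t_i|,\ \Big(\frac1{2n}-|t-t_i|\Big)_+\Big\}.$$
These functions are 1-Lipschitz, are bounded by $1/(4n)$ in absolute value, and have integral zero. Their supports have disjoint interiors. Moreover, $\int_{t_j}^1\varphi_i$ equals $1/(16n^2)$ if $j=i$, and zero otherwise. For $a\in[-1,1]^n$, define
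$$\sigma^a(t)=\frac34+\frac t2+\frac12\sum_ia_i\varphi_i(t).$$
This function has slope in $[0,1]$, value $\frac34$ at zero and integral one. It is thus a 1-Lipschitz risk spectrum. Take the assets
$$X_i=\mathbb 1_{\{\xi>t_i\}}-\int_{t_i}^1\Big(\frac34+\frac t2\Big)dt.$$
Then $|f|<1$, and
$$\int_0^1F^\leftarrow_{f(z,\xi)}(t)\,\sigma^a(t)\,dt=\frac{\langle a,z\rangle}{32n^2}.\tag{4.3}$$

**Theorem 4.1.** Let $T\ge1$ and $r\ge2^{-T}$, and let $\mathfrak Q$ be the ball (1.2) on $S=[0,1]$. Then
$$\sup_{\sigma\in\mathcal L,\ Q_0}E_T(\sigma,\mathfrak Q)\asymp T^{-3/2}\min\{r,1/T\}\sqrt{\ln(2+1/(rT))}.$$

**Proof.** The upper bound is Theorem 3.1. We prove the lower bound in three steps.

**Step 1. Parameters.** Put $\bar r=\min\{r,1/T\}\ge2^{-T}$ and $m=1+\lfloor\log_4(1/(\bar rT))\rfloor$. Then
$$1\le m\le1+\lfloor T/2\rfloor\le T,\qquad4^m\le\frac4{\bar rT},\qquad m\ge c\ln\Big(2+\frac1{rT}\Big).\tag{4.4}$$
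Define $b,n,N$ by (4.2).

**Step 2. The random spectrum.** Let $a(s)$ be the piecewise linear function with $a(j/N)=0$ for $0\le j\le N$ and
$$a\Big(\frac{j+1/2}N\Big)=\frac{4n}NB_j\qquad\text{for }0\le j<N.$$
Since $4n\le N$, it takes values in $[-1,1]^n$. Each coordinate is $8n$-Lipschitz. Thus $\sigma(t,s):=\sigma^{a(s)}(t)$ is Lipschitz in $s$ with constant $\frac12\cdot8n\cdot\frac1{4n}=1$, and $\sigma\in\mathcal L$.

Let $Q_0$ be uniform on $\{j/N:0\le j<N\}$. By (4.3), $R(\bar z)=0$, and $\rho_{Q_0}(f(z,\xi))=0$ for every $z\in Z$.

**Step 3. A bad distribution for each sparse portfolio.** Let $z$ and $I$ be as in Lemma 4.2, and put $\mu=\bar rN/512$. Obtain $Q$ from $Q_0$ by moving mass $\mu/(64b)$ from $j/N$ to $(j+\frac12)/N$, for each $j\in I$. This mass is available because, by (4.2) and (4.4),
$$N\cdot\frac\mu{64b}=\frac{\bar r\,b\,4^m}8\le1.$$
The transport costs $\mu/(2N)\le r$, so $Q\in\mathfrak Q$. By (4.3) and Lemma 4.2,
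$$R(z)\ge\mu\cdot\frac{4n}N\cdot\frac1{32n^2}\cdot\frac1{8\sqrt b}=2^{-15}\,\bar r\,n^{-3/2}\sqrt m.$$
The claim follows from $n\le3T$, (4.4) and (4.1). ∎

The lower bound uses only $2N$ states and $2n$ equally likely scenarios. Averaging the spectra over the $2n$ corresponding cells changes no risk value. The same lower bound therefore holds for the discrete, step-like problem to which [12] applies its algorithm.

### 4.2 Randomized CVaR

Here the family of spectra is fixed, so the hard instance must come from the nominal distribution and the assets alone.

**Theorem 4.2.** Let $\sigma$ be the randomized CVaR spectrum on $S=[0,\frac12]$. Let $T\ge1$, and let $\mathfrak Q$ be the ball (1.2) with $\frac1{16T}\le r\le\frac14$. Then
$$\frac1{1536\,T^2}\le\sup_{Q_0}E_T(\sigma,\mathfrak Q)\le\frac C{T^2}.$$

**Proof.** The upper bound follows from Theorem 3.1 and Example 2.1(ii). For the lower bound, put $n=2T$ and $h=1/(8n)\le r$.

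**Step 1. Distributions in the ball.** Let $Q^*$ be uniform on $\{\frac14+kh:0\le k\le2n\}$, and let $Q_0$ be its translate by $-r$. For $i\in[n]$, now put $t_i=\frac14+(2i-1)h$ and
$$\nu_i=2(1-t_i)\delta_{t_i}-(1-t_i+h)\delta_{t_i-h}-(1-t_i-h)\delta_{t_i+h}.$$
This signed measure has total mass zero and first moment $2h^2$. For $a\in\{\pm1\}^n$ with $\sum_ia_i=0$, set
$$Q_a=Q^*+\frac1{6n}\sum_ia_i\nu_i.$$
The perturbation transfers mass between adjacent grid points, and each point sends out at most $\frac1{3n}\le\frac1{2n+1}$. So $Q_a$ is a probability measure, obtained from $Q^*$ by moves of length at most $h$. It has the same mean as $Q^*$.

Compose these moves with the translation by $r\ge h$. This transports $Q_0$ to $Q_a$ without moving any mass to the left. The cost is then the difference of the means, which is $r$. Hence $Q_a\in\mathfrak Q$.

**Step 2. The assets.** The intervals $[t_i-h,t_i+h)$ partition $[\frac14,\frac12)$. Let $w_z$ equal $nz_i$ on the $i$th interval and one elsewhere. Define
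$$Y_z=\int_0^\xi w_z(t)\,dt\in[0,1],\qquad f(z,\xi)=Y_z-\rho_{Q^*}(Y_z).$$
This is a portfolio problem of the form required for (4.1). We have $Y_{\bar z}=\xi$ and $\mathrm{CVaR}_\alpha(\xi)=(1+\alpha)/2$. No member of $\mathfrak Q$ has a larger mean than $Q^*$, so $R(\bar z)=0$.

**Step 3. Sparse portfolios.** Direct calculation gives
$$\mathrm{CVaR}_\alpha(Y_z)=\int_0^1w_z(t)\min\Big\{1,\frac{1-t}{1-\alpha}\Big\}dt$$
and
$$\int\min\Big\{1,\frac{1-t}{1-\alpha}\Big\}\nu_i(d\alpha)=(h-|t-t_i|)_+.$$
Thus $\int\mathrm{CVaR}_\alpha(Y_z)\,\nu_i(d\alpha)=nz_ih^2$, and
$$\rho_{Q_a}(f(z,\xi))=\frac{h^2}6\langle a,z\rangle.$$
If $z$ has at most $T=n/2$ non-zero entries, we can choose $a$ equal to one on its support. Then $R(z)\ge h^2/6=1/(1536T^2)$, and (4.1) completes the proof. ∎

**Remark 4.1.** For deterministic methods that see the decision problem only through the solver, two conventions used above can be relaxed.

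(i) *The form of the output.* Replacing $Z$ by the face spanned by the returned vertices changes none of the solver's answers. An output outside their convex hull is infeasible for this second instance. Also, the two optimal values differ by at least the right side of (4.1). The lower bounds therefore apply, with a factor $\frac12$, to estimating $\vartheta^*$.

(ii) *Ties.* Suppose the solver uses any rule that depends only on the set of minimizers, and fix a small $\gamma>0$. At call $\ell$, mark an asset that minimizes $\rho_{Q^\ell}(X_i)$ among the unmarked ones, and add $\ell\gamma$ to its loss. Add $(T+1)\gamma$ to the losses that are never marked. In the resulting instance, all minimizers at call $\ell$ are supported on the first $\ell$ marked assets, so the construction is consistent. The lower bounds decrease by at most $(T+1)\gamma$.

## 5 Extensions

The state need not be scalar, and the spectrum need not depend on it regularly. Regularity in $t$ alone suffices, at a logarithmic cost in the number of states.

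**Theorem 5.1.** Let $S$ have $V$ elements, let every $\sigma(\cdot,s)$ be 1-Lipschitz, and let $\mathfrak Q\subset\mathscr P(S)$ be non-empty, closed and convex. Then, for every $T\ge1$,
$$E_T(\sigma,\mathfrak Q)\le C\,T^{-5/2}\sqrt{\ln(2+V/T)}.$$
If $256T\le V\le2^T$, the reverse inequality holds, with $c$ in place of $C$, for some such $\sigma$ and $\mathfrak Q=\mathscr P(S)$.

**Proof.** *Upper bound.* We use the notation of Section 3.2. Integration by parts and Bessel's inequality give $\sum_k(\pi k)^2\hat\sigma_k(\delta_s)^2\le1$. Since $1/\omega_k\le k/n$, it follows that
$$\|\Omega^{-1}\hat\sigma(\delta_s)\|\le\frac1{\pi n}.$$
Apply (3.1) to the $V$ variables $\langle g,\Omega^{-1}\hat\sigma(\delta_s)\rangle$, with $p_s=n/V$. With probability at least $(1+n/V)^{-V}\ge e^{-n}$,
$$\operatorname{osc}_{\Omega^{-1}\Sigma}(g)\le u:=\frac2{\pi n}\sqrt{2\ln(1+V/n)}.$$
Take $\varepsilon=12un^{-3/2}$, so that $\kappa u=n$. The two parts of Lemma 3.1 give
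$$\ln W(\kappa\Sigma)\le n+\ln W(\kappa\Omega^{-1}\Sigma)\le3n.$$
By Proposition 3.2, Algorithm A makes at most $21n$ calls. For $T\ge21$, take $n=\lfloor T/21\rfloor$. For smaller $T$, any feasible point has error at most two.

*Lower bound.* Take $m=\lfloor\log_2(V/(128T))\rfloor$ in (4.2). Then $1\le m\le T$, $N\le V$ and $m\ge c\ln(2+V/T)$. Use the assets of Section 4.1 and the spectra $\sigma^{B_j}$, repeating some to obtain $V$ states. Then $R(\bar z)=0$. By (4.3) and Lemma 4.2, every $z$ with at most $T$ non-zero entries satisfies
$$R(z)\ge\frac1{256\,n^2\sqrt b}=\frac{\sqrt m}{256\,n^{5/2}}.$$
The claim follows from $n\le3T$ and (4.1). ∎

## 6 Concluding remarks

The alternating algorithm of [12] can fail, but the subproblem on which it is built is sufficient to solve the robust problem. For bounded losses, Lipschitz spectra with a scalar state and a fixed radius, the best worst-case error after $T$ calls has order $T^{-5/2}$. For randomized CVaR, in the range of Theorem 4.2, it has order $T^{-2}$.

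These results count solver calls. We have not bounded the work needed to compute the centres in Algorithm A. The hard instances grow with $T$, and they do not restrict methods that use an explicit description of $Z$ and $f$, such as dualizing the inner problem. Particular families of spectra may admit faster rates, and spectra outside $L^2$, including Wang's transform with exponent at most $\frac12$, are not covered.

## Appendix A. Supplementary materials

**Proof of Lemma 4.1.** Draw the $\eta_k$ independently and uniformly from $\{\pm1\}^b$. For a unit vector $x$, the variable $\langle\eta_1,x\rangle$ has second moment one and fourth moment at most three. Hölder's inequality gives $\mathbb E|\langle\eta_1,x\rangle|\ge1/\sqrt3$.

Let $\epsilon_k$ be further independent random signs. Symmetrization and the contraction principle [11, Chapter 4], in their one-sided forms, give
$$\mathbb E\sup_{\|x\|=1}\Big(\mathbb E|\langle\eta_1,x\rangle|-\frac1{64b}\sum_k|\langle\eta_k,x\rangle|\Big)\le\frac2{64b}\,\mathbb E\Big\|\sum_k\epsilon_k\eta_k\Big\|\le\frac{2\sqrt{64b\cdot b}}{64b}=\frac14.$$
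For some realization, the average is therefore at least $1/\sqrt3-1/4>1/4$ on the whole unit sphere. ∎
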